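# How Much Robustness Can Edge Smoothing Certify? Tight Limits under Homophily and Heterophily in Two-Class Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the choice of graph neural network (GNN) can raise smoothing certificates against edge additions. The setting is inductive node classification in a large, sparse two-class block model with noisy binary features. Let $d$ be the mean degree, $h$ the homophily ratio and $\lambda=2h-1$. Suppose that $t=d\lambda^2$ exceeds a large constant and that the features are weak. At 90% accuracy, the best classifier withstands $\Theta(d|\lambda|)$ added edges, but independent edge smoothing certifies only $\Theta(t)$, even with the best base classifier. When deletions may be correlated through random node marks, the best certified radius is $\Theta(\min\{t^{3/2},d|\lambda|\})$. It is attained by keeping exactly the edges that touch a random set of nodes. These schemes therefore certify a constant fraction of the attainable robustness if and only if $|h-1/2|=\Omega(d^{-1/4})$. Well beyond these radii, no GNN has appreciably higher certified accuracy than a graph-agnostic model.

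## 1 Introduction

A robustness certificate guarantees that no attack of a given size changes a prediction. For GNNs, a standard source of certificates is randomized smoothing [2], in which a base classifier votes on randomly perturbed copies of the graph. It applies to every architecture, which makes it a natural tool for comparing them.

Zhu et al. [1] used smoothing to connect heterophily with robustness. They found that GNNs which aggregate ego- and neighbor-embeddings separately are up to 11.1 times more certifiably robust than standard GNNs. They also found that most of their models certify less than one added edge on average, and that certified and empirical rankings disagree. They left the relation between the two notions open.

These findings do not reveal whether the bottleneck is the architecture, the data or the certificate. We separate the three in a two-class random graph model by optimizing over all base classifiers that are chosen independently of the test graph. Our contributions are:

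- **Ceilings for All Architectures:** We bound the certified accuracy against edge additions of every such classifier, under independent smoothing, voting over a random edge partition, and smoothing correlated through node marks (§3.2). If each edge is deleted with a fixed probability in $(0,1/2]$, as in the main scheme of [1], then on large graphs no classifier beats a multilayer perceptron (MLP) even at radius one.
- **An Optimal Smoothing Design:** We introduce hub smoothing, whose radius is optimal up to constants among mark-based schemes when the features are weak or strong (§3.3). With weak features it improves on independent smoothing by a factor of up to order $d^{1/4}$.
- **A Homophily Threshold:** With weak features, the best mark-based certificate matches the true robustness in order exactly when $|h-1/2|=\Omega(d^{-1/4})$. Closer to $h=1/2$, the gap can be arbitrarily large (§5).

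The last two results assume that $d(2h-1)^2$ exceeds a large constant.

## 2 Notation and Preliminaries

**Graph model.** The graph $\mathcal G$ has $n$ nodes with independent uniform labels $y_u\in\{\pm1\}$. Given the labels, all features and edges are independent. The feature $x_u\in\{\pm1\}$ has mean $py_u$, where $0<p\le1/2$. The pair $uw$ is an edge with probability $\pi(1+\lambda y_uy_w)$, where $\pi=d/n$ and $\lambda=2h-1\in[-1,1]$. This is the block model with side information of [13]. The feature vector in the theorems of [1] is the conditional mean of $\mathrm{onehot}(x_u)$.

The best graph-agnostic classifier predicts $x_v$ and has accuracy $\mathrm{Acc}_{\rm MLP}=(1+p)/2$. We write

$$R=d|\lambda|,\qquad t=d\lambda^2,$$

and assume $t\ge1$. The parameters $d,h,p$ and the integer radius $r\ge1$ are fixed as $n\to\infty$. The letters $c,C$ denote positive absolute constants that may change from line to line.

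**Base classifiers.** Fix a target node $v$. A base classifier is any possibly randomized rule that votes $\pm1$ for $v$. We identify it with its expected vote $f\in[-1,1]$. It may know all model parameters and read its entire input, but it is chosen independently of $\mathcal G$. Some such assumption is needed, since a model that memorizes the clean graph is trivially robust [5].

**Definition 1 (Kernel smoothing).** Fix a symmetric measurable $W:[0,1]^2\to[0,1]$, not depending on $n$, with retention rate $\rho=\iint W\in(0,1)$. Give each node an independent uniform mark $\xi_u$. Put each pair $uw$ in a mask $M$ independently with probability $W(\xi_u,\xi_w)$. Independently put each pair in a set $N$ with probability $p_+\le1/4$, which may depend on $n$. The sample $\phi(\mathcal G)$ consists of the marks, the features and the edges $(\mathcal E\cap M)\cup N$, where $\mathcal E$ is the edge set of $\mathcal G$. The smoothed classifier is the sign of $F(\mathcal G)=\mathbb E f(\phi(\mathcal G))$.

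Constant $W$ gives **independent smoothing**, the scheme of [2]. Random node deletion is another special case.

**Definition 2 (Certified accuracy).** Node $v$ is certified at radius $r$ if $y_v\,\mathbb E f'(\phi(\mathcal G'))>0$ for every $\mathcal G'$ obtained by adding at most $r$ edges and every base classifier $f'$ with $\mathbb E f'(\phi(\mathcal G))=F(\mathcal G)$. The probability of this event is $\mathrm{CA}(r)$.

This is the tight black-box certificate of [2, 3], evaluated with exact vote probabilities. Our ceilings also hold if the marks are withheld from both $f$ and $f'$. We focus on additions because they make up over 99% of the effective single-edge attacks in [1, Table 2].

## 3 Relation between Homophily & Certifiable Robustness

We first find the robustness that the data permits. We then bound how much of it smoothing can certify, and give schemes that meet the bounds.

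### 3.1 How Robust Can a Classifier Be?

**Theorem 1.** In the model of §2:

1. Every classifier is correct at $v$ under all additions of at most $r$ edges with probability at most $\mathrm{Acc}_{\rm MLP}+R/r$.
2. If $t>100$, some message-passing classifier of depth $O(\log(1/p))$ is correct at $v$ under all sets of fewer than $R/16$ additions and deletions, with probability at least $1-16/t-o(1)$.

The proof is in App. A.1. This elementary result is our benchmark: the attainable radius has order $R$.

### 3.2 How Much of This Robustness Can Be Certified?

Associate two numbers with each family of schemes:

$$(B,\kappa)=\begin{cases}(t,\ p)&\text{for independent smoothing,}\\ (t^{3/2},\ p\sqrt t)&\text{for general kernel smoothing.}\end{cases}$$

**Theorem 2.** For every base classifier, the following statements hold.

1. **(Ceiling)** For every scheme in either family,
$$\mathrm{CA}(r)\le \mathrm{Acc}_{\rm MLP}+\frac{CB}{r}+C\kappa\min\Big\{\sqrt t,\frac Rr\Big\}+o(1).$$
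2. **(No gain)** If $(1-\rho)^r\le1/2$, or if $p_+$ is bounded away from zero, then $\mathrm{CA}(r)\le\mathrm{Acc}_{\rm MLP}+o(1)$.
3. **(Partition voting)** Assign the node pairs independently and uniformly to a fixed number of parts. Let the base classifier vote on each resulting subgraph, and certify radius $r$ only when the correct label leads by at least $2r$ votes. Then statement 1 holds with $(B,\kappa)=(t,p)$.

The proof is in App. A.2. Statement 3 covers the edge-hashing certificates of [6, 7] when the hash is modeled as random.

**Intuition.** Paths of length $k$ from the target can carry a standardized signal of order $t^{k/2}$. Smoothing damps this signal by the square root of a path's survival probability, and the certified radius is roughly the resulting vote margin divided by $\rho$.

Under independent smoothing, a two-edge path survives with probability $\rho^2$, which suggests radius $t$. A kernel can keep two adjacent edges together. However, a three-edge path contains two disjoint edges, so it survives with probability at most $\rho^2$, which suggests radius $t^{3/2}$. Shorter paths avoid this loss but reach only nearby features. They account for the $\kappa$ term.

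### 3.3 Reaching the Ceiling with a Simple Smoothing Design

**Hub smoothing.** Make each node a hub independently with probability $\delta$, and keep exactly the edges that touch a hub. This is the kernel $W(\xi,\xi')=\mathbf 1\{\min(\xi,\xi')\le\delta\}$, for which $\rho\le2\delta$. A path survives as soon as every second node on it is a hub. Long-range information therefore persists down to retention rates of order $1/t^2$, compared with $1/t$ under independent deletion.

**Theorem 3.** Let $t>100$ and $p_+=0$. Consider independent smoothing with $(B,\kappa)=(t,p)$, or hub smoothing with $(B,\kappa)=(t^{3/2},p\sqrt t)$. Each guarantee below is achieved by some retention rate and a message-passing base classifier of depth $O(\log(1/p))$:

1. **(Deep model)** $\mathrm{CA}(r)\ge1-C/t-o(1)$ for all $r\le c\min\{B,R\}$.
2. **(Shallow model)** $\mathrm{CA}(r)\ge1-C/t-C/(\kappa^2t)-o(1)$ for all $r\le c\min\{\kappa,1\}R$.

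These certificates also cover any mixture of $r$ additions and deletions.

The proof is in App. A.3. Together, the three theorems give tight rates.

**Corollary 4.** Let $t\ge C$. The largest radius at which accuracy $0.9-o(1)$ is attainable has the following order.

| Guarantee | Weak features ($\kappa\sqrt t\le c$) | Strong features ($\kappa\sqrt t\ge C$) |
|---|---|---|
| Certified by independent smoothing | $t$ | $t+pR$ |
| Certified by the best kernel | $\min\{t^{3/2},R\}$ | $\min\{t^{3/2}+p\sqrt t\,R,\ R\}$ |
| True robustness | $R$ | $R$ |

For intermediate features, the order lies between the two entries of each row. The entries agree in order whenever $p\le|\lambda|$.

## 4 Related Work

**Certificates for graphs.** Sparse smoothing [2] builds on the discrete certificates of Lee et al. [3]. The coupling that certifies our constructions comes from randomized ablation [4]. The closest design to hub smoothing is the node-centric partition of Li and Wang [7], which keeps the outgoing edges of a group of nodes in order to handle node injection. Hub smoothing keeps both directions, which lets messages pass through non-hubs and produces the exponent $3/2$. Target-dependent smoothing [8] and gray-box certificates [5] lie outside our ceilings.

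**Limits of smoothing.** Dimension-dependent limits are known for continuous inputs [9, 10]. For graphs, Scholten et al. [5] observed that fixed ablation probabilities cap the certifiable radius, whatever the base model. That cap can be raised by ablating more. Our bounds account for the information that this destroys, and so hold at every retention rate. To our knowledge, no earlier work determines the best smoothing radius as a function of degree and homophily.

**Block models & robustness.** Gosch et al. [11] analyzed attacks on the Bayes classifier of a block model when the other labels are known, and Thm. 1 is in the same spirit. The effect of homophily on poisoning certificates was studied experimentally in [12]. Our estimators use the classical Kesten–Stigum second-moment argument [15]. Lemma 7 below is the information-percolation comparison of [16, 17], which we reprove in the form we need.

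## 5 Implications for Empirical Evaluation

Our results bear on three questions raised by the benchmark of [1]. We run no experiments. That benchmark is finite and transductive, and mostly multi-class, so the answers are proved only for the model of §2. We take $t\ge C$.

**(Q1) How far can a better architecture go?** When $p\le|\lambda|$, independent smoothing certifies at best a $\Theta(|\lambda|)$ fraction of the attainable radius. The best kernel certifies a $\Theta(\min\{1,\lambda^2\sqrt d\})$ fraction. The loss depends on the distance of $h$ from $1/2$, so it is largest on the graphs that [1] calls weakly heterophilous.

**(Q2) Does a large certificate show robust use of the graph?** Not by itself. The main scheme of [1] has $\rho\approx0.6$, so Thm. 2(2) makes the MLP asymptotically optimal at every positive addition radius. This is consistent with the best-certified model in [1] being APPNP with weight $0.9$ on the node's own prediction. Certified accuracy should therefore be reported alongside MLP accuracy.

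**(Q3) Does a small certificate show that the task is fragile?** No. Fix $t$ and $p\le c/t$, and let $d$ grow. The attainable radius has order $\sqrt{td}$ and diverges, while the radius that any kernel certifies at 90% accuracy stays bounded.

## 6 Conclusion

In sparse two-class block models, we found the best radius that independent and mark-based smoothing can certify against edge additions, up to constants and outside a constant-factor window of feature strengths. When both the features and the homophily signal are weak, no change of architecture closes the gap to true robustness, whereas hub smoothing narrows it as far as any kernel can. Extensions to more classes and to arbitrary mask distributions remain open.

## A Proofs and Discussions of Theorems

Throughout, $n$ is large. We use three standard facts.

- **Local limit [14].** A ball of fixed radius around $v$, with its labels and features, converges in total variation to the corresponding ball of a tree with Poisson$(d)$ offspring. Each child has its parent's label with probability $(1+\lambda)/2$.
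- **Normal approximation [19].** Let $X_i$ be independent and centered, with total variance $\tau^2$. The Wasserstein-1 distance $\mathcal W_1$ between $\sum X_i$ and $\mathcal N(0,\tau^2)$ is at most $C\sum\mathbb E|X_i|^3/\tau^2$. In particular, it is at most $Cb$ if all $|X_i|\le b$.
- **Poisson Poincaré inequality [20].** Suppose that adding one point to a Poisson process of total intensity $d$ changes a functional by at most $b$. Then the functional has variance at most $db^2$.

**Reduction to the target's edges.** Let $\omega$ consist of all features, the labels other than $y_v$, and the graph $\mathcal G-v$. Let $a_u$ indicate the edge $vu$. For $s\in[-1,1]$, let $P_s$ make the $a_u$ independent with means $\pi_u(s)=\pi(1+s\lambda y_u)$. Given $\omega$ and $y_v=s$, the vector $a$ has law $P_s$. Given $\omega$ alone, $y_v=x_v$ with probability $(1+p)/2$.

For any success event, let $c_\pm$ be its probability given $\omega$ and $y_v=\pm1$. Its probability given $\omega$ is $p\,c_{x_v}+\frac{1-p}2(c_++c_-)$. Hence

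$$\Pr(\text{success})\le\mathrm{Acc}_{\rm MLP}+\tfrac12\,\mathbb E\max\{0,\ c_++c_--1\}.\tag{1}$$

Coupling coordinate by coordinate gives $a^+\sim P_1$ and $a^-\sim P_{-1}$ that differ in $J$ coordinates, where $\mathbb EJ\le2R$.

### A.1 Proof for Thm. 1

**Upper bound.** If $J\le r$, the union of $a^+$ and $a^-$ is within $r$ additions of each. The classifier then cannot be robustly correct on both. So $c_++c_--1\le\Pr(J>r)\le2R/r$, and (1) gives statement 1.

**A label estimator.** Work on the limiting tree, truncated at a fixed depth. Nodes at the last level set $Z=x/p$. Every other node uses each of its children independently with some probability $\delta'$, and sets

$$Z=\frac1{\delta'd\lambda}\sum_{\text{used children}}Z_{\rm child}.$$

By induction, each $Z$ has conditional mean equal to its node's label. The compound Poisson formula gives the conditional variance

$$V=\frac{1+V_{\rm child}}{\delta't},\qquad V_{\rm last}\le p^{-2}.\tag{2}$$

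Once $V\le1/4$, Chebyshev's inequality shows that $\operatorname{sign}Z$ has correlation at least $1/2$ with the label. On a general graph, we run this recursion along non-backtracking walks from $v$.

**The robust classifier.** Take $\delta'=1$. Since $t>100$, a depth of $O(\log(1/p))$ gives $V\le1/4$ at the neighbors of $v$. Predict the sign of

$$S=\operatorname{sign}(\lambda)\sum_{u\sim v}\operatorname{sign}Z_u.$$

On the tree, $y_vS$ has mean at least $R/2$ and variance at most $d$. Thus $y_vS\ge R/4$ except with probability at most $16d/R^2=16/t$.

Suppose the ball read by the classifier is a tree. The term of an original neighbor $u$ changes only if an edited pair has an endpoint in the branch of $u$. An edit not incident to $v$ touches at most two branches. An edit incident to $v$ touches at most one branch and adds or removes one term. All terms lie in $[-1,1]$, so $r$ edits change $S$ by at most $4r$. This proves statement 2. ∎

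### A.2 Proof for Thm. 2

The proof has four parts. We first turn certification into a margin condition. We then show that the smoothed vote is nearly Gaussian, bound the effect of $y_v$ on its mean, and combine the estimates.

For fixed $\omega$, regard $F$ as a function of $a$. Let $D_uF$ be its value at $a_u=1$ minus its value at $a_u=0$. For any function $\psi$ of $a$,

$$\frac{d}{ds}\mathbb E_s\psi=\pi\lambda\sum_uy_u\,\mathbb E_sD_u\psi.\tag{3}$$

Let $U=\{u:vu\in M\}$ and $\rho_v=\int W(\xi_v,\xi)\,d\xi$. Given $\xi_v$, the events $u\in U$ are independent with probability $\rho_v$. Moreover, $\mathbb E\rho_v=\rho$.

#### Part 1: What certification requires

Fix $r$ disjoint node pairs. With probability $1-o(1)$, none is an edge of $\mathcal G$. Let $\mathcal G'$ add them all, and put $q=(1+y_vF(\mathcal G))/2$. The sample contains none of these pairs with probability $(1-p_+)^r$ under $\mathcal G$, and with probability $(1-p_+)^r(1-\rho)^r$ under $\mathcal G'$.

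If $q\le(1-p_+)^r$, let $f'$ vote $y_v$ with probability $q/(1-p_+)^r$ on this event, and vote $-y_v$ otherwise. It votes correctly with probability $q$ on $\mathcal G$ and $q(1-\rho)^r$ on $\mathcal G'$. Certification therefore requires

$$q>(1-p_+)^r\qquad\text{or}\qquad q(1-\rho)^r>1/2.\tag{4}$$

By passing to subsequences, we may assume that $p_+$ converges. There are three cases.

① *The limit is positive.* Applying (4) at radius one gives $y_vF>\min\{1/2,\rho\}$.

Fix $a$ and all smoothing randomness except the indicators $b_u$ of $vu\in N$, and write the vote as $\psi(b)$. If $a_u=0$, setting $a_u=1$ changes the mean vote by $\mathbf 1\{u\in U\}\operatorname{Cov}(\psi,b_u)/p_+$. Bessel's inequality gives $\sum_u\operatorname{Cov}(\psi,b_u)^2\le p_+$. By Jensen's inequality,

$$\sum_{u:\,a_u=0}(D_uF(a))^2\le1/p_+.$$

Since $D_uF$ does not depend on $a_u$, it follows that $\sum_u\mathbb E_s(D_uF)^2\le2/p_+$. The Efron–Stein inequality now gives $\operatorname{Var}_sF\le4\pi/p_+=o(1)$. By (3), $|\frac d{ds}\mathbb E_sF|\le\pi\sqrt{2n/p_+}=o(1)$. So $F$ concentrates at the same value under $P_1$ and $P_{-1}$, and $c_++c_-\le1+o(1)$ for the margin event.

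② *The limit is zero and $(1-\rho)^r\le1/2$.* Now (4) requires $y_vF\ge1-o(1)$. The mask removes all $J$ differences between $a^+$ and $a^-$ with probability $\mathbb E(1-\rho_v)^J\ge(1-\rho)^J$. Hence

$$F(a^+)-F(a^-)\le2-2(1-\rho)^J.$$

Both margin conditions can hold only if $J$ exceeds a bound that tends to infinity. As $\mathbb EJ\le2R$, again $c_++c_-\le1+o(1)$. Together with (1), these two cases prove statement 2.

③ *The limit is zero and $(1-\rho)^r>1/2$.* For large $n$, either alternative in (4) gives $2q>(1-\rho)^{-r}\ge1+r\rho$. So certification requires

$$y_vF>r\rho.\tag{5}$$

If $|\lambda|>1/2$, then $R\le2t$ and statements 1 and 3 follow from Thm. 1(1). It remains to bound the probability of (5) when $|\lambda|\le1/2$, which we assume for the rest of App. A.2.

#### Part 2: The smoothed vote is nearly Gaussian

Fix $\omega$. Let $\nu_u=\pi_u(1-\pi_u)$, which lies in $[\pi/3,3\pi/2]$, and define

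$$\mu(s)=\mathbb E_sF,\qquad g_u(s)=\mathbb E_sD_uF,\qquad \tau(s)^2=\sum_u\nu_u(s)g_u(s)^2.$$

Write $g=g(0)$. This vector depends only on the features and $\mathcal G-v$, because $P_0$ does not involve the labels.

**Lemma 5.** Let $\Delta=\pi\lambda\sum_ug_uy_u$. The law of $F$ under $P_{\pm1}$ is within $\mathcal W_1$-distance $C\rho t$ of $\mathcal N(\mu(0)\pm\Delta,\tau(0)^2)$. Moreover,

$$\|g\|_2\le\min\{2\rho\sqrt n,\ \tau(0)\sqrt{3/\pi}\}.\tag{6}$$

*Proof.* Write $F=\mathbb E_\theta f_\theta$, where $\theta=(\xi,M,N)$ and $f_\theta$ depends only on the coordinates in $U$. Then $|D_uF|\le2\rho$, which together with $\nu_u\ge\pi/3$ gives (6).

Expand in the $P_s$-orthonormal basis $\prod_{u\in S}(a_u-\pi_u)/\sqrt{\nu_u}$ [18]. The coefficient $\hat f_\theta(S)$ vanishes unless $S\subseteq U$. By Cauchy–Schwarz,

$$\mathbb E[\hat f_\theta(S)\mid\xi_v]^2\le\rho_v^{|S|}\,\mathbb E[\hat f_\theta(S)^2\mid\xi_v].$$

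By Parseval's identity, the sum over $|S|\ge2$ is at most $\rho_v^2$. Averaging over $\xi_v$ with Minkowski's inequality shows that the part of $F$ of degree at least two satisfies

$$\|F_{\ge2}\|_{L^2(P_s)}\le\rho.\tag{7}$$

The linear part is $\sum_ug_u(s)(a_u-\pi_u)$, whose summands are bounded by $2\rho$. By normal approximation and (7), $F$ is within $C\rho$ of $\mathcal N(\mu(s),\tau(s)^2)$.

Let $H_{uw}=\mathbb E_sD_uD_wF$, which has zero diagonal. Since $\hat F(\{u,w\})=\sqrt{\nu_u\nu_w}H_{uw}$, inequality (7) bounds the Frobenius norm of $H$ by $C\rho/\pi$. By (3), $g'(s)=\pi\lambda Hy$, so $\|g'(s)\|_2\le C\rho|\lambda|\sqrt n$. Consequently,

$$|\mu''(s)|=|\pi\lambda\langle y,g'(s)\rangle|\le C\rho t.$$

Also $|(\sqrt{\nu_u})'|\le|\lambda|\sqrt\pi$. The vector $(\sqrt{\nu_u}\,g_u(s))_u$ therefore has derivative of norm at most $C\rho|\lambda|\sqrt{\pi n}=C\rho\sqrt t$. This gives $|\tau(s)-\tau(0)|\le C\rho\sqrt t$. The claim follows from $\mu'(0)=\Delta$ and $t\ge1$. ∎

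#### Part 3: Distant information barely moves the mean

Let $A$ be the adjacency matrix of $\mathcal G-v$, and let $A_u$ be its row $u$. Define

$$\hat y_u=\begin{cases}px_u&\text{for independent smoothing,}\\ \mathbb E[y_u\mid x,A_u]&\text{for a general kernel.}\end{cases}$$

**Lemma 6.** Let $\hat\Delta=\pi\lambda\sum_ug_u\hat y_u$. Then

$$\mathbb E\hat y_u^2\le C\kappa^2+o(1),\qquad \mathbb E|\Delta-\hat\Delta|\le C\rho B+o(1).$$

The proof uses the following comparison.

**Lemma 7.** Let $Q$ be a set of pairs. Let $I$ be side information that, given the labels, is independent of $A_Q=(A_{ij})_{ij\in Q}$. Let $A^*_Q$ reveal each product $y_iy_j$, $ij\in Q$, independently with probability $\eta=3t/n$, and erase it otherwise. For every bounded $\psi=\psi(y,I)$,

$$\mathbb E\big[\mathbb E[\psi\mid I,A_Q]^2\big]\le\mathbb E\big[\mathbb E[\psi\mid I,A^*_Q]^2\big].$$

*Proof.* Replace the observations one at a time. Condition on $I$ and on all observations other than that of $ij$, and put $Y=y_iy_j$. The conditional mean of $\psi$ given $Y$ is affine in $Y$, and either observation of $ij$ is independent of $\psi$ given $Y$. It thus suffices to compare the variances of the two posterior means of $Y$. As $A_{ij}$ is binary,

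$$\operatorname{Var}\mathbb E[Y\mid A_{ij}]=\frac{\operatorname{Cov}(Y,A_{ij})^2}{\operatorname{Var}A_{ij}}\le\frac{(\pi\lambda\operatorname{Var}Y)^2}{\pi/3}\le\eta\operatorname{Var}Y.$$

The right side equals $\operatorname{Var}\mathbb E[Y\mid A^*_{ij}]$. ∎

*Proof of Lemma 6.* Put $z_u=y_u-\hat y_u$. Let $\mathcal O$ consist of $\theta$, $x$ and the entries of $A$ in $M$. Define $\Gamma_{uw}=\mathbb E[z_uz_w\mid\mathcal O]$. We claim that for $u\ne w$, uniformly,

$$\mathbb E[\Gamma_{uw}^2\mid\xi_v,\ u,w\in U]\le\beta^2+o(1),\tag{8}$$

where $\beta=Ct\rho$ for independent smoothing and $\beta=Ct^2\rho$ in general.

**Why (8) suffices.** We have $g=\mathbb E_\theta g^\theta$, where $g_u^\theta=\mathbb E_0D_uf_\theta$. The vector $g^\theta$ is determined by $\mathcal O$ and supported on $U$. Bessel's inequality gives $\|g^\theta\|_2^2\le3/\pi$. Thus

$$\big(\mathbb E|\langle g,z\rangle|\big)^2\le\mathbb E\langle g^\theta,z\rangle^2=\mathbb E\langle g^\theta,\Gamma g^\theta\rangle\le\frac3\pi\,\mathbb E\|\Gamma_{U\times U}\|_{\rm F}.$$

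Given $\xi_v$, the squared Frobenius norm has mean at most $16n+n^2\rho_v^2(\beta^2+o(1))$. So $\mathbb E\|\Gamma_{U\times U}\|_{\rm F}\le n\rho\beta+o(n)$. Multiplying $\mathbb E|\langle g,z\rangle|$ by $\pi|\lambda|$ gives

$$\mathbb E|\Delta-\hat\Delta|\le\sqrt{3t\rho\beta}+o(1)\le C\rho B+o(1).$$

**Independent smoothing.** Here $\hat y_u^2=p^2$. Condition on $\theta$, and apply Lemma 7 with $I=x$, $\psi=z_uz_w$ and $Q$ the pairs of $M$ that avoid $v$. If no pair at $u$ is revealed, then $z_u$ remains centered and independent of $z_w$, so the conditional mean of $\psi$ is zero. The same holds for $w$.

The set $Q$ is independent of $(\xi_v,U)$. Averaging over it, both nodes touch a revealed pair with probability at most $(n\rho\eta)^2+\eta=(3t\rho)^2+o(1)$. Since $|\psi|\le4$, this proves (8).

**General kernels: a likelihood estimate.** Suppose $y_j$ has prior mean $b$. Half the log-likelihood ratio that $A_{uj}$ provides about $y_u$ is $\ell(A_{uj},b)$, where

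$$\ell(1,b)=\operatorname{artanh}(\lambda b),\qquad\ell(0,b)=-\pi\lambda b+O(\pi^2).$$

Let $X$ be Bernoulli with mean $\pi(1+\lambda b')$, where $|b|,|b'|\le b_0\le1$. The mean and second moment of $\ell(X,b)$ are both $O(\pi\lambda^2b_0^2+\pi^2)$, because the terms linear in $\lambda$ cancel in the mean. A sum $L$ of $k\le n$ independent such terms therefore has $\mathbb EL^2\le C(\varepsilon+\varepsilon^2)+o(1)$, where $\varepsilon=tb_0^2k/n$. It follows that

$$\mathbb E\min\{1,L^2\}\le Ctb_0^2k/n+o(1).\tag{9}$$

By Bayes' rule,

$$\hat y_u=\tanh\Big(\operatorname{artanh}(px_u)+\sum_{j\ne u,v}\ell(A_{uj},px_j)\Big).\tag{10}$$

Applying (9) with $b_0=p$, conditionally on $x$ and $y_u$, gives $\mathbb E\hat y_u^2\le Cp^2t+o(1)$.

**General kernels: proof of (8).** Condition on $\theta$, and enlarge the observation to include the full rows $A_u,A_w$. By Jensen's inequality, this can only increase the mean square of the conditional expectation of $z_uz_w$. Apply Lemma 7 with $I=(x,A_u,A_w)$ and $Q$ the pairs of $M$ that avoid $u,v,w$. Finally, reveal the labels $y_T$, where $T$ is the set of endpoints of revealed pairs. The left side of (8) is then at most

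$$\mathbb E\big[\mathbb E[z_uz_w\mid I,T,y_T]^2\big].\tag{11}$$

The set $T$ is independent of $(y,I)$, and its law is unaffected by the conditioning in (8). Each eligible pair is revealed with probability $\rho\eta$. Disjoint pairs are independent, and two overlapping pairs are both revealed with probability at most $\eta^2$. Hence

$$\mathbb E(|T|/n)^2\le(3t\rho)^2+o(1).\tag{12}$$

Fix $T$. Let $\tilde y_u$ be (10) with the term $j=w$ omitted. Let $m_u$ be $\tilde y_u$ with $px_j$ replaced by $y_j$ for all $j\in T$. Define $\tilde y_w,m_w$ symmetrically. Replacing $\hat y$ by $\tilde y$ changes $z_uz_w$ by $o(1)$ in $L^2$.

Given $(x,y_T,y_u,y_w)$, the pairs $(A_{uj},A_{wj})$ are independent over $j\notin\{u,v,w\}$. Each is within $O(\pi^2)$ in total variation of the product of its marginals. Also, $A_{uw}=0$ with probability $1-O(\pi)$. So, at total variation cost $o(1)$, we may set $A_{uw}=0$ and make the two rows conditionally independent. Under this modified law, $y_u$ and $y_w$ are independent given $(I,y_T)$, with means $m_u$ and $m_w$.

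For $|\psi|\le4$, the quantity $\mathbb E[\mathbb E[\psi\mid\mathcal F]^2]$ is the supremum of $\mathbb E[2\psi\chi-\chi^2]$ over $\mathcal F$-measurable $\chi$ with $|\chi|\le4$. It is therefore Lipschitz in total variation. Passing to the modified law and back shows that (11), for this $T$, equals

$$\mathbb E\big[(m_u-\tilde y_u)^2(m_w-\tilde y_w)^2\big]+o(1),$$

uniformly in $T$.

Under the true law, these two factors are independent given all labels and features. The arguments of $\tanh$ in $m_u$ and $\tilde y_u$ differ by two sums over $T$. By (9) with $b_0=1$, each squared factor has conditional mean at most $Ct|T|/n+o(1)$. Averaging their product with (12) bounds (11) by $(Ct^2\rho)^2+o(1)$. This proves (8). ∎

#### Part 4: Combining the estimates

Let $\Lambda$ equal $0$ below $-r\rho$, equal $1$ above $r\rho$, and be linear in between. For the event (5),

$$c_++c_--1\le\mathbb E_1\Lambda(F)-\mathbb E_{-1}\Lambda(F).$$

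By Lemma 5, replacing the two laws of $F$ by $\mathcal N(\mu(0)\pm\hat\Delta,\tau(0)^2)$ changes the right side by at most $Ct/r+|\Delta-\hat\Delta|/(r\rho)$.

For these two Gaussians, the difference is at most $|\hat\Delta|/(r\rho)$ because $\Lambda$ is Lipschitz. It is also at most their total variation distance, which is at most $|\hat\Delta|/\tau(0)$. If $\tau(0)=0$, then $g=0$ and the difference vanishes.

Put $\zeta=\|\hat y\|_2/\sqrt n$. By (6) and Cauchy–Schwarz,

$$|\hat\Delta|\le\zeta\min\{2\rho R,\ \sqrt{3t}\,\tau(0)\}.$$

Therefore

$$c_++c_--1\le\frac{Ct}r+\frac{|\Delta-\hat\Delta|}{r\rho}+2\zeta\min\Big\{\frac Rr,\sqrt t\Big\}.$$

Lemma 6 bounds the mean of the middle term and gives $\mathbb E\zeta\le C\kappa+o(1)$. Statement 1 now follows from (1).

**Partition voting.** With $k$ parts, put $\rho=1/k$ and $F=\rho\sum_jf_j$, where $f_j$ is the vote on part $j$. Certification again implies (5). Condition on $\omega$, the partition and any coins of the classifier. The $f_j$ then depend on disjoint coordinate sets $U_j$. Put $t_j=\pi\lambda^2|U_j|$, so that $\sum_jt_j\le t$. We verify Lemma 5 with $\tau(s)^2=\operatorname{Var}_sF$.

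- The vote $F$ is a sum of independent terms bounded by $\rho$. It is thus within $C\rho$ of $\mathcal N(\mu(s),\tau(s)^2)$.
- The second-derivative calculation, applied to $f_j$ with $\|f_j\|_2\le1$, gives $|\frac{d^2}{ds^2}\mathbb E_sf_j|\le Ct_j$. So $|\mu''|\le C\rho t$.
- The standard deviation of $f_j$ is $\min_{|b|\le1}\|(f_j-b)\sqrt{P_s}\|_2$, with $P_s$ restricted to $U_j$. It differs from its value at $s=0$ by at most $2\|\sqrt{P_s}-\sqrt{P_0}\|_2$. This is at most $C\sqrt{t_j}$, since squared Hellinger distance is subadditive over coordinates. So $|\tau(s)-\tau(0)|\le C\rho\sqrt t$.
- Inequality (6) follows from $|D_uF|\le2\rho$ and Bessel's inequality.

Finally, $g$ is an average of $k$ vectors. Before conditioning, each arises from a mask distributed as in independent smoothing at rate $\rho$. The proof of Lemma 6 applies to each, with $\theta$ now the partition and the coins, and hence to their average. The calculation above then proves statement 3. ∎

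### A.3 Proofs for Thm. 3 and Cor. 4

We first convert any estimator of the neighbors' labels into a certificate, and then supply the estimators. All classifiers have bounded depth, so it suffices to work on the limiting tree.

**From estimates to certificates.** Choose $\delta\in[1/d,100/t]$. Under independent smoothing at rate $\delta$, select a neighbor of $v$ if its edge to $v$ is kept. Under hub smoothing, select it if it is a hub. In both cases, selections are independent with probability $\delta$, and $\rho\le2\delta$.

Suppose each selected neighbor $u$ computes a possibly randomized $o_u\in\{\pm1\}$ from its own masked subtree, with $\mathbb E[o_u\mid y_u]=\gamma y_u$ and $\gamma>0$. Let the base classifier vote with mean

$$\sin\Big(\alpha\operatorname{sign}(\lambda)\sum_{u\text{ selected}}o_u\Big),\qquad\alpha=\frac1{10\sqrt{\delta d}}\le\frac1{10}.$$

The variable $y_v\operatorname{sign}(\lambda)\sum o_u$ is compound Poisson with rate $\delta d$ and $\pm1$ jumps of mean $|\lambda|\gamma$. Its characteristic function gives

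$$\mathbb E[y_vF\mid y_v]=e^{-\delta d(1-\cos\alpha)}\sin(\delta d|\lambda|\gamma\sin\alpha)\ge\frac{\gamma\sqrt{\delta t}}{20}.$$

Here we used $\delta d(1-\cos\alpha)\le1/200$ and $\gamma\sqrt{\delta t}/10\le1$.

Given $y_v$, the subtrees at $v$ form a Poisson process of total intensity $d$. An extra subtree is selected with probability $\delta$, so it changes $F$ by at most $\delta\alpha$. The Poincaré inequality gives $\operatorname{Var}(F\mid y_v)\le\delta/100$. By Chebyshev's inequality, $y_vF\ge\gamma\sqrt{\delta t}/40$ except with probability at most $16/(\gamma^2t)$.

Any $r$ edited pairs meet the mask with probability at most $2r\delta$. They thus change the expected vote of any base classifier by at most $4r\delta$. Consequently,

$$\mathrm{CA}(r)\ge1-\frac{16}{\gamma^2t}-o(1)\qquad\text{for all }r<\frac{\gamma}{160}\sqrt{t/\delta},\tag{13}$$

and deletions are covered as well.

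**Deep models.** Use $o_u=\operatorname{sign}Z_u$ from App. A.1, breaking ties at random.

For independent smoothing, take $\delta=100/t$ and use every retained child. Recursion (2) becomes $V\mapsto(1+V)/100$.

For hub smoothing, take $\delta=\max\{100/t^2,1/d\}$. Starting at the hub $u$, alternate between using all children and using only the children that are hubs. Every edge used touches a hub and is therefore retained. Two steps of (2) give

$$V\mapsto\frac1t+\frac{1+V}{\delta t^2}\le\frac{2+V}{100}.$$

In both cases, $O(\log(1/p))$ levels give $V\le1/4$, and hence $\gamma\ge1/2$. The quantity $\sqrt{t/\delta}$ equals $t/10$ in the first case and $\min\{t^{3/2}/10,R\}$ in the second. Thus (13) proves statement 1.

**Shallow models.** Take $\delta=1/d$, so that $\sqrt{t/\delta}=R$. For independent smoothing, $o_u=x_u$ has $\gamma=p$. For hub smoothing, a selected node sees all its children. Let $o_u$ have mean

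$$\sin\Big(\alpha'\operatorname{sign}(\lambda)\sum_{j\text{ child of }u}x_j\Big),\qquad\alpha'=\frac1{\sqrt d\,\max\{1,p\sqrt t\}}.$$

The same characteristic function gives

$$\gamma=e^{-d(1-\cos\alpha')}\sin(d|\lambda|p\sin\alpha')\ge c\min\{1,p\sqrt t\}.$$

In both cases $\gamma\ge c\min\{1,\kappa\}$, and (13) proves statement 2. ∎

**Proof for Cor. 4.** Since $\mathrm{Acc}_{\rm MLP}\le3/4$, accuracy $0.9-o(1)$ requires a gain of $0.15-o(1)$ over the MLP. Thm. 1(1) then forces $r\le CR$, and Thm. 2(1) forces $r\le C(B+\kappa R)$ for certified accuracy. If $\kappa\sqrt t\le c$, the $\kappa$ term in Thm. 2(1) is below $0.05$, which forces $r\le CB$.

Conversely, for $t\ge C$, Thm. 1(2) attains a true radius of order $R$, and Thm. 3(1) certifies a radius of order $\min\{B,R\}$. If $\kappa\sqrt t\ge C$, Thm. 3(2) also certifies a radius of order $\min\{\kappa,1\}R$. The larger of these two certified radii has order $\min\{B+\kappa R,R\}$. Finally, in both families $p\le|\lambda|$ is equivalent to $\kappa R\le B$, so the two columns then agree in order. ∎
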